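# What a Table of Hit Rates Reveals: Nonparametric Identification for the Outcome Test under Separable Selection and Locally Rich Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A hit rate is the mean of an unobserved distribution of risk, and outcome tests mislead because discrimination depends on the rest of that distribution. I show that the means can determine the rest. Suppose that infinitely many officers are each observed in infinitely many contexts, and that officer and context enter selection as separate positive factors. Suppose also that these factors are *locally rich*: they fill out a ball, however small, in a suitable dense space of functions. Then the table of hit rates alone identifies the whole distribution of contraband risk among the searched, in every cell. The confounder may have any dimension, officers may choose whom to stop, and their beliefs need not be calibrated.

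Search rates extend the conclusion to unsearched motorists, provided officers differ in whom they stop or context has no direct effect on searches. Under either of two further conditions connecting the races, the effect of race on minority searches is point identified. Absent anti-White bias, so is the probability of necessity. One of these conditions concerns only the stop, and lets officers act on unobserved features unrelated to risk.

## 1 Introduction

An outcome test infers how decisions were made from how they turned out. If police search minority motorists on weaker evidence, those searches should recover contraband less often (Becker, 1957). But a hit rate is an average, and it does not reveal the standard applied to any particular motorist (Ayres, 2002). Simoiu et al. (2017) exhibit two worlds with the same search and hit rates in which discrimination runs in opposite directions.

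Most remedies for this inframarginality problem restrict the distribution of risk. It is collapsed to a point by an equilibrium argument (Knowles et al., 2001), given a parametric form (Simoiu et al., 2017), or ordered across races (Gaebler and Goel, 2025). Other remedies require cases to be randomly assigned to decision-makers (Arnold et al., 2018, 2022). That is rarely credible in traffic enforcement, where officers pick the motorists who enter the data (Knox et al., 2020).

My starting point is a recent causal treatment of the test, which I call the *source article*. It views contraband as a negative control outcome. Its estimand is the probability of necessity, the share of minority searches that race brought about. It bounds this share from below by assuming no anti-White bias and equal hit rates across races among motorists who would be searched regardless of race. The upper bound is one. The article attributes the gap to the coarseness of a binary outcome, and leaves point identification to future work with more proxies.

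I show that the binary outcome can suffice once hit rates are tabulated by officer and by context. I assume that officer and context act separably on selection, and that both vary richly in a local sense. Under these assumptions, ties in the table reveal which contexts are mixtures of which others. This linear structure then yields every moment of the risk distribution.

Section 2 states the assumptions. Section 3 gives the main result, that hit rates identify the distribution of risk among the searched. Section 4 adds search rates and one further assumption to reach the unsearched. Section 5 identifies the probability of necessity under no anti-White bias and a condition connecting the races. Exact identification uses an infinite table, so I also show that finite tables give any prescribed accuracy over a compact class of models. Section 6 discusses related and future work. The contribution is to identification theory, and I do not analyze data.

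## 2 Causal Model

The unit of analysis is a stop. The analyst records the motorist's race $R\in\{0,1\}$, with $1$ denoting minority status, the officer $J\in\mathbb N$, and a context $Z\in\mathbb N$, such as a road segment and time. The remaining features $V$ are unobserved and lie in an arbitrary measurable space $\mathcal V$.

Let $D(r)$ indicate a search had the motorist been perceived as race $r$, holding the stop fixed. Let $Y(1)$ indicate that a search would find contraband. The analyst sees $D=D(R)$ and $Y=DY(1)$. Every cell $(r,j,z)$ has positive probability, and the cell probabilities are otherwise unrestricted.

**Assumption 1 (Separable selection).** There are a probability measure $\nu$ on $\mathcal V$, a constant $C$, numbers $\lambda_{rz}\in(0,1]$, and measurable functions
$$\mu:\mathcal V\to[0,1],\qquad \sigma_{rj},\pi_{rj}:\mathcal V\to(0,1],\qquad f_{rz}:\mathcal V\to[1/C,C],$$
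such that

1. $\Pr(V\in dv\mid R=r,J=j,Z=z)\propto\sigma_{rj}(v)f_{rz}(v)\,\nu(dv)$;
2. $\Pr(D(r)=1\mid V=v,R,J=j,Z=z)=\lambda_{rz}\pi_{rj}(v)$;
3. $\Pr(Y(1)=1\mid V=v,R,J,Z,D(0),D(1))=\mu(v)$.

In words, $f_{rz}$ describes the traffic of race $r$ in context $z$, which is the same for every officer posted there. Officer $j$ filters it through a *stop profile* $\sigma_{rj}$ and then a search rule $\pi_{rj}$. The rule may arise from any beliefs and tastes. The factor $\lambda_{rz}$ lets context shift the intensity of searching directly, and differently by race. Part 3 is the negative control restriction. I call $T=\mu(V)$ the motorist's *risk*.

Write $\langle g\rangle=\int g\,d\nu$ and $a_{rj}=\sigma_{rj}\pi_{rj}$. The hit rate and search rate of a cell are
$$h_{rjz}=\frac{\langle\mu a_{rj}f_{rz}\rangle}{\langle a_{rj}f_{rz}\rangle},\qquad s_{rjz}=\lambda_{rz}\frac{\langle a_{rj}f_{rz}\rangle}{\langle\sigma_{rj}f_{rz}\rangle}.\tag{1}$$
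Only these ratios are observed. Counts of stops do not reveal the numerators and denominators, since time on patrol may vary arbitrarily from cell to cell.

A quantity is *identified* by given data if it agrees in any two models that satisfy the stated assumptions and generate those data. The two models need not share $\mathcal V$ or any other unobserved object.

### 2.1 Locally Rich Variation

**Definition 1 (Richness).** A *profile space* is a linear subspace of $L^\infty(\nu)$ that is dense in $L^1(\nu)$ and carries a norm dominating the supremum norm. A family of positive functions is *rich* in a profile space if the space has a nonempty open ball with the following property. Every element of the ball is bounded below by a positive constant and is an $L^1$ limit of positive multiples of members of the family.

**Assumption 2 (Local richness).** The function $\mu$ is not $\nu$-almost surely confined to two values. For each race, $\{a_{rj}\}_j$ is rich in some profile space. For both races, $\{f_{rz}\}_z$ is contained in, and rich in, a common profile space $F$ satisfying $\mu F\subseteq F$.

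For instance, let $\mathcal V$ be any compact metric space, let $\mu$ be Lipschitz, and take the Lipschitz functions as the profile space. Draw profiles independently from a law on this space whose $L^1$ support contains a ball of positive functions. The resulting family is almost surely rich, because an independent sample is dense in its support.

The ball can be very thin. Take $\mathcal V=[0,1]$ and $\mu(v)=v$, and draw
$$u(v)=u_*(v)+\varepsilon\sum_{k\ge0}\xi_k(v/2)^k,$$
where $u_*$ is a positive polynomial and the $\xi_k$ are independent and uniform on $[-1,1]$. For every small $\varepsilon>0$, such draws are almost surely rich in the space of series $\sum c_kv^k$ with norm $2\sup_k2^k|c_k|$. They are all increasing in risk if $u_*'>2\varepsilon$.

Thus no officer need search nearly everyone, and no context need isolate one kind of motorist. The assumption is still substantial, since it requires some variation in every direction. It fails when officers differ only through one smooth leniency parameter.

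## 3 Hit Rates Determine the Distribution of Risk

**Proposition 1 (Identification from hit rates alone).** Under Assumptions 1 and 2, for each race $r$, the table $(h_{rjz})_{j,z}$ identifies the distribution of $T$ given $D=1,R=r,J=j,Z=z$, for every $j$ and $z$.

*Proof.* See Appendices A.1 and A.2. ∎

The result uses no search rates and no comparison between races. Its only structural input is that, among the searched, $V$ has a density proportional to an officer factor times a context factor.

To see why it holds, suppose one context's traffic is a mixture of the traffic in two others. Every officer's hit rate in the first then lies between her hit rates in the other two. In particular, an officer who is equally successful in those two is equally successful in all three. With rich variation among officers, a local converse holds. The table therefore reveals how traffic compositions add, although it shows none of them.

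Next, the numerator of the hit rate at composition $f$ is its denominator at composition $\mu f$. The latter describes the motorists who carry contraband. No real context need look like this, but the linear structure locates it. An officer's hit rate there would be $E[T^2]/E[T]$, with moments taken over her actual searches. Repeating the step gives all the moments.

Richness cannot be replaced by the rank conditions familiar from proximal inference.

**Example 1.** Fix $n\ge2$. Let $\nu$ be Binomial$(n,1/2)$, and set $\mu(v)=v/n$, $a_j(v)=\alpha_j^v$ and $f_z(v)=\beta_z^v$. Let $\alpha_j$ and $\beta_z$ each run through the rationals in $[1/2,1]$. By the Vandermonde determinant, both families span all functions of $v$. Among the searched, $V$ is Binomial$(n,h_{jz})$ with $h_{jz}=\alpha_j\beta_z/(1+\alpha_j\beta_z)$. The table does not depend on $n$, but the variance of risk is $h_{jz}(1-h_{jz})/n$.

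## 4 The Motorists Who Were Not Searched

A low search rate may reflect either unsuspicious traffic or a small $\lambda_{rz}$. The next assumption separates the two.

**Assumption 3.** For each race, either two of the stop profiles $\sigma_{rj}$ are not proportional, or $\lambda_{rz}$ is constant in $z$.

**Proposition 2 (Risk among all stops).** Under Assumptions 1–3, hit and search rates identify the joint distribution of $(T,D)$ in every cell.

*Proof.* See Appendix A.3. ∎

In particular, the contraband rate among unsearched motorists is identified. So are search rates conditional on $Y(1)$, which underlie the disparate impact measure of Arnold et al. (2022). So is the *search curve*
$$q_{rjz}(t)=\Pr(D=1\mid T=t,R=r,J=j,Z=z),$$
for almost every $t$ under the cell's risk distribution. If an officer's belief equals $T$ and her threshold is drawn independently of $V$, this curve is the distribution function of her threshold. Otherwise it still describes her conduct at each level of true risk.

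## 5 Point Identification of the Probability of Necessity

The source article's estimand, within a cell, is
$$\theta_{jz}=\Pr(D(0)=0\mid D=1,R=1,J=j,Z=z).$$
Propositions 1 and 2 analyze each race separately. A causal comparison also requires $V$ to mean the same thing in both analyses, and this is not automatic.

**Example 2.** Let $V=(T,W)$ be uniform on $[0,1]\times\{0,1\}$ under $\nu$, and let $\lambda_{rz}=1$. Take rich families in very small Lipschitz balls around
$$\sigma=\tfrac12,\qquad \pi_0=0.1+0.7W,\qquad \pi_1=0.9,\qquad f_0=1,\qquad f_1=1+8W,$$
and let $D(1)\ge D(0)$. Then $\theta_{jz}\approx1-0.73/0.9\approx0.19$. Now replace $W$ by $1-W$ in every $\sigma_{1j}$, $\pi_{1j}$ and $f_{1z}$. No observed rate changes and Assumptions 1–3 still hold, but $\theta_{jz}\approx1-0.17/0.9\approx0.81$.

Either of two conditions removes this ambiguity.

**Assumption 4A (Common stop profiles).** We have $\sigma_{0j}=\sigma_{1j}=\sigma_j$ for all $j$, and $\{\sigma_j\}_j$ is rich in some profile space.

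**Assumption 4B (White searches track risk).** Each $\pi_{0j}(v)$ is a function of $\mu(v)$.

The equality in Assumption 4A holds if officers cannot see race before a stop, as under the veil of darkness (Grogger and Ridgeway, 2006). It also accommodates biased stops of the form $\sigma_{1j}(v)=k_jb(v)\sigma_{0j}(v)$. The intensity $k_j$ cancels, and the force-wide factor $b$ can be absorbed into $f_{1z}$, provided Assumptions 1 and 2 hold after the absorption. No restriction is added on search rules.

Assumption 4B instead adds no restriction on stops or on minority searches. White searches may depend on risk in a noisy or non-monotone way.

**Proposition 3 (Disparate treatment).** Maintain Assumptions 1–3 and a specified one of Assumptions 4A and 4B. Then hit and search rates identify
$$m_{jz}(y)=\Pr(D(0)=1,Y(1)=y\mid R=1,J=j,Z=z),\qquad y=0,1.$$
They therefore identify the average effect of race on the search of a stopped minority motorist, $s_{1jz}-m_{jz}(0)-m_{jz}(1)$.

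If also $D(1)\ge D(0)$ almost surely, they identify the joint distribution of $(D(0),D(1),Y(1))$ in every minority cell, and
$$\theta_{jz}=1-\frac{m_{jz}(0)+m_{jz}(1)}{s_{1jz}}.\tag{2}$$

*Proof.* See Appendix A.4. ∎

Averaging (2) over the cells of searched minority motorists gives the overall probability of necessity. If anti-White bias is allowed, the right side of (2) remains a lower bound (Tian and Pearl, 2000).

Under Assumption 4A, the confounder may be infinite-dimensional, and many of its values may share the same risk. An officer may favor searching a kind of car that minorities often drive and that says nothing about contraband. The proposition still separates this habit from the effect of race.

Without anti-White bias, the hit rate of always-searched minority motorists is $m_{jz}(1)/\{m_{jz}(0)+m_{jz}(1)\}$. The source article assumes that this equals the White hit rate, and treats any gap as a sensitivity parameter. Under the present assumptions the gap is identified.

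### 5.1 Finitely Many Officers and Contexts

Let $\nu$ be Lebesgue measure on $[0,1]^d$, and let $\|g\|$ be the supremum norm of $g$ plus its Lipschitz constant. Fix $L>1$ and a sequence $\omega_n\downarrow0$. Let $\mathcal M$ consist of the models satisfying Assumption 1, with $\sigma_{0j}=\sigma_{1j}$ and $D(1)\ge D(0)$, for which:

- $\mu,\sigma_j,\pi_{rj},f_{rz}$ have norm at most $L$;
- $\sigma_j,\pi_{rj},f_{rz},\lambda_{rz}$ and $\mathrm{Var}_\nu(\mu)$ are at least $1/L$;
- each of the five families $(\sigma_j)$, $(a_{rj})_j$ and $(f_{rz})_z$, written $(u_i)$, has a center $u_*\ge2/L$ with $\|u_*\|\le L$ and
$$\min_{i\le n}\left\|\frac{u_i}{\langle u_i\rangle}-\frac{u_*+g}{\langle u_*+g\rangle}\right\|_{L^1}\le\omega_n\quad\text{for all }n\text{ and all }\|g\|\le1/L.\tag{3}$$

Condition (3) makes richness uniform over the class.

**Proposition 4 (Finite tables).** For every cell $(j,z)$ and $\varepsilon>0$, there are $n$ and $\delta>0$ with the following property. If two members of $\mathcal M$ have hit and search rates within $\delta$ for both races, over the first $n$ officers and $n$ contexts, then their values of $\theta_{jz}$ differ by less than $\varepsilon$.

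*Proof.* See Appendix A.5. ∎

An analyst may therefore report any member of $\mathcal M$ that fits the empirical rates in this block to within $\delta/2$. As the number of independent stops per cell grows, her error is below $\varepsilon$ with probability tending to one, uniformly over $\mathcal M$. The proof gives no bound on how large $n$ must be.

## 6 Discussion

### 6.1 Related Work

Comparing officers goes back at least to Anwar and Fang (2006), whose test detects relative prejudice. The threshold test of Simoiu et al. (2017) pools a two-way table of rates, as I do. It takes risk to be beta distributed and officers to act on true risk. Its cross-context version is also parametric (Yuan and Ye, 2026). Gaebler and Goel (2025) need only one pair of rates per race, and recover the direction of discrimination under a likelihood ratio ordering.

With randomly assigned cases, Arnold et al. (2022) estimate disparate impact by extrapolating to a judge who releases everyone, and Kolesár et al. (2026) bound it without extrapolation. Leavitt et al. (2026) handle selection into police records by sensitivity analysis. My assumptions are not nested with these. I require much more variation, and obtain whole risk distributions and a point-identified causal effect from selected stops.

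Two ideas in the proofs have clear ancestors. The first is that an outcome acts as a multiplication operator which labels latent values. It comes from the three-measurement literature (Kruskal, 1977; Hu and Schennach, 2008; Deaner, 2023), while context plays a role like the negative control exposure of Miao et al. (2018). The three-measurement arguments would begin from the numerators and denominators in (1). Here only quotients are available, and Example 1 shows that this matters even for finite $\mathcal V$. I use none of those theorems.

The second is projective reconstruction. Each officer resembles a camera projecting traffic compositions onto a line. Hartley and Schaffalitzky (2009) and Ito et al. (2017) reconstruct generic finite-dimensional scenes from such projections, up to a projective transformation and, in one case, a twofold ambiguity. Lemma 3 below is a local counterpart for function spaces. Its use of betweenness is in the spirit of the fundamental theorem of projective geometry, and of Bolker (1966) on quotients of measures.

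### 6.2 Future Work

Rates of convergence are open, and I expect them to be slow when $V$ is high-dimensional. Designs in which each officer visits few contexts are also open. Finally, I identify the total effect of race on the search. I do not divide it into taste-based and statistical parts, and I do not measure discrimination in the stop.

## 7 Conclusion

When officers and contexts act separably and vary richly, average hit rates determine the distributions of risk that they average. With search rates and the conditions of Sections 4 and 5, the same records identify how many minority searches were caused by race.

## References

Source article. Manuscript developing a nonparametric causal framework for the outcome test, with an application to the Washington State Patrol. Title and author are omitted from the available copy.

Anwar, S. and H. Fang (2006). An alternative test of racial prejudice in motor vehicle searches. *American Economic Review* 96.

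Arnold, D., W. Dobbie and P. Hull (2022). Measuring racial discrimination in bail decisions. *American Economic Review* 112.

Arnold, D., W. Dobbie and C. Yang (2018). Racial bias in bail decisions. *Quarterly Journal of Economics* 133.

Ayres, I. (2002). Outcome tests of racial disparities in police practices. *Justice Research and Policy* 4.

Becker, G. (1957). *The Economics of Discrimination*. University of Chicago Press.

Bolker, E. (1966). Functions resembling quotients of measures. *Transactions of the AMS* 124.

Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Gaebler, J. and S. Goel (2025). A simple, statistically robust test of discrimination. arXiv:2407.06539.

Grogger, J. and G. Ridgeway (2006). Testing for racial profiling in traffic stops from behind a veil of darkness. *JASA* 101.

Hartley, R. and F. Schaffalitzky (2009). Reconstruction from projections using Grassmann tensors. *International Journal of Computer Vision* 83.

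Hu, Y. and S. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Ito, A., M. Miura and K. Ueda (2017). Projective reconstruction in algebraic vision. arXiv:1710.06205.

Knowles, J., N. Persico and P. Todd (2001). Racial bias in motor vehicle searches. *Journal of Political Economy* 109.

Knox, D., W. Lowe and J. Mummolo (2020). Administrative records mask racially biased policing. *American Political Science Review* 114.

Kolesár, M., J. L. Montiel Olea and J. Roth (2026). Evaluating counterfactual policies using instruments. arXiv:2512.24096.

Kruskal, J. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications* 18.

Leavitt, T., J. Bowers and L. Miratrix (2026). Sequential sensitivity analysis for multiple assumptions. arXiv:2605.21893.

Miao, W., Z. Geng and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

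Simoiu, C., S. Corbett-Davies and S. Goel (2017). The problem of infra-marginality in outcome tests for discrimination. *Annals of Applied Statistics* 11.

Tian, J. and J. Pearl (2000). Probabilities of causation: bounds and identification. *Annals of Mathematics and Artificial Intelligence* 28.

Yuan, J. and X. Ye (2026). The cross-context threshold test. arXiv:2611.28259.

## A Proofs

In A.1–A.3, I fix a race and drop its subscript. Functions are identified when they agree almost everywhere. A function is *regular* if it lies between two positive constants. Write $h(a,G)=\langle\mu aG\rangle/\langle aG\rangle$.

Let $A$ be the profile space in which $\{a_j\}$ is rich, and let $\mathcal B\subset A$ be the ball of Definition 1. Suppose a relation holds for every $a_j$, is unaffected by rescaling $a_j$, and survives $L^1$ limits. Then it holds throughout $\mathcal B$. I call this *passing to the ball*.

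A number $t$ is *ordinary* if $\nu(\mu=t)=0$. All but countably many numbers are ordinary.

### A.1 Two lemmas about a single model

**Lemma 1 (Ties).** Let $t$ be ordinary, and let $G,G_1,\dots,G_k$ be bounded. Suppose that
$$\mathcal T=\{a\in\mathcal B:\langle a(\mu-t)G_l\rangle=0\text{ for }l=1,\dots,k\}$$
is nonempty, and that $\langle a(\mu-t)G\rangle=0$ on $\mathcal T$. Then $G$ is a linear combination of $G_1,\dots,G_k$.

*Proof.* The set $\mathcal T$ is a nonempty, relatively open subset of the joint kernel of $k$ linear functionals on $A$, so it spans that kernel. The functional $a\mapsto\langle a(\mu-t)G\rangle$ vanishes on the kernel, and is therefore a linear combination of the $k$ functionals, say with coefficients $\gamma_l$. Since $A$ is dense in $L^1$, we get $(\mu-t)(G-\sum_l\gamma_lG_l)=0$. The first factor is almost everywhere nonzero. ∎

**Lemma 2.** Let $G$ be regular.

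(a) There is $a\in\mathcal B$ for which $h(a,G)$ is ordinary.

(b) If $H$ is bounded and $\langle\mu a_jH\rangle=h(a_j,G)\langle a_jH\rangle$ for all $j$, then $H$ is a multiple of $G$.

*Proof.* The continuous function $h(\cdot,G)$ maps the convex set $\mathcal B$ onto an interval. If that interval were a single point $t$, then $(\mu-t)G$ would annihilate $\mathcal B$, hence $A$, and $\mu$ would be constant. So the interval is nondegenerate and contains an ordinary $t$. This proves (a). For (b), pass the identity to the ball and apply Lemma 1 with this $t$ and $k=1$. ∎

### A.2 Proof of Proposition 1

Consider two models satisfying Assumptions 1 and 2 with equal hit rates. Primes mark objects in the second, and $\langle\cdot\rangle'$ is integration against $\nu'$.

**Lemma 3 (Linearization).** There are a linear map $U:F\to L^\infty(\nu')$ and positive numbers $c_j,d_z$ such that, for all $f\in F$ and all $j,z$,
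$$\langle a_j'Uf\rangle'=c_j\langle a_jf\rangle,\qquad U(\mu f)=\mu'Uf,\qquad Uf_z=d_zf_z'.\tag{4}$$
There is also a nonempty open set $O\subset F$ of regular functions with the following property. For each $f\in O$ there are contexts $z_n$ such that $f_{z_n}$ tends in $L^1(\nu)$ to a positive multiple of $f$, and $f'_{z_n}$ tends weakly in $L^2(\nu')$ to a positive multiple of $Uf$.

*Proof.* Let $\Omega\subset F$ consist of the positive multiples of elements of the ball in which the contexts are rich. It is an open convex cone of regular functions.

*Step 1: matching compositions.* Take $f\in\Omega$. Positive multiples of some sequence $f_{z_n}$ converge to $f$ in $L^1$. Since $1/C\le f_z\le C$, the multipliers are bounded away from zero and infinity. Along a subsequence, $f_{z_n}$ itself therefore converges to a positive multiple of $f$. Along a further subsequence, $f'_{z_n}$ converges weakly in $L^2(\nu')$ to some $G$ with values in $[1/C',C']$. Equality of the hit rates gives
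$$h'(a_j',G)=h(a_j,f)\quad\text{for all }j.\tag{5}$$

By Lemma 2(b) in the second model, the regular solution of (5) is unique up to scale. Fix a reference officer $i$, and let $\psi(f)$ be the solution with $\langle a_i'\psi(f)\rangle'=\langle a_if\rangle$. Then
$$\big(\langle a_i'\psi(f)\rangle',\ \langle\mu'a_i'\psi(f)\rangle'\big)=\big(\langle a_if\rangle,\ \langle\mu a_if\rangle\big)=:w(f).\tag{6}$$
The map $\psi$ is positively homogeneous. By Lemma 2(b) in the first model, it sends non-proportional functions to non-proportional functions.

The map is also continuous from the norm of $F$ to the weak topology of $L^2(\nu')$. Indeed, let $f^{(n)}\to f$ in $\Omega$. Each $\psi(f^{(n)})$ has supremum at most $C'^2$ times its infimum, so (6) confines the sequence between two positive constants. Every weak subsequential limit satisfies (5) and (6) for $f$, and so equals $\psi(f)$.

*Step 2: finding one tie.* Since $\mu$ is not confined to two values and $F$ is dense, $\dim F\ge3$. Hence $\Omega$ contains a two-dimensional open disc in which no two points are proportional. Let $g_0$ be its center. By Lemma 2(a), choose $a^\circ\in\mathcal B'$ such that $h'(a^\circ,\psi(g_0))$ is ordinary for the second model.

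Consider the continuous function $g\mapsto h'(a^\circ,\psi(g))$ on the disc. If it is constant, it takes an ordinary value at two points. If not, choose an ordinary value in the interior of its range. That level set separates the disc, so it has at least two points. In both cases there are non-proportional $g_1,g_2\in\Omega$ and an ordinary $t$ with
$$h'(a^\circ,\psi(g_1))=h'(a^\circ,\psi(g_2))=t.$$

This statement does not depend on the reference officer, who only sets the scale of $\psi$. By Lemma 2(b), we may now choose $i$ so that $h(a_i,g_1)\ne h(a_i,g_2)$. Then $w(g_1)$ and $w(g_2)$ are linearly independent.

*Step 3: the tie persists.* The functions $(\mu'-t)\psi(g_1)$ and $(\mu'-t)\psi(g_2)$ are linearly independent, because $t$ is ordinary. Since $A'$ is dense, there are $b_1,b_2\in A'$ for which the $2\times2$ matrix with entries $\langle b_l(\mu'-t)\psi(g_k)\rangle'$ is invertible. For $\tilde g_k$ near $g_k$, consider the equations
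$$\big\langle(a^\circ+x_1b_1+x_2b_2)(\mu'-t)\psi(\tilde g_k)\big\rangle'=0,\qquad k=1,2.$$
By continuity of $\psi$, they have a solution $(x_1,x_2)$ that tends to zero as $\tilde g_k\to g_k$.

Hence there is $\delta>0$ such that, whenever $\|\tilde g_k-g_k\|<\delta$ for $k=1,2$:

- both $\tilde g_k$ lie in $\Omega$;
- $w(\tilde g_1)$ and $w(\tilde g_2)$ are linearly independent;
- some $a\in\mathcal B'$ has $h'(a,\psi(\tilde g_1))=h'(a,\psi(\tilde g_2))=t$.

*Step 4: additivity.* Take such a pair. For every $j$, $h(a_j,\tilde g_1+\tilde g_2)$ is a weighted average of $h(a_j,\tilde g_1)$ and $h(a_j,\tilde g_2)$. Use (5) and pass to the ball. It follows that $h'(a,\psi(\tilde g_1+\tilde g_2))$ lies weakly between $h'(a,\psi(\tilde g_1))$ and $h'(a,\psi(\tilde g_2))$ for all $a\in\mathcal B'$. In particular, it equals $t$ whenever both of them do. Lemma 1 now gives
$$\psi(\tilde g_1+\tilde g_2)=\alpha\psi(\tilde g_1)+\beta\psi(\tilde g_2)$$
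for some $\alpha,\beta$. By (6), $w(\tilde g_1)+w(\tilde g_2)=\alpha w(\tilde g_1)+\beta w(\tilde g_2)$. Thus $\alpha=\beta=1$.

Put $\Delta(x)=\psi(g_1+x)-\psi(g_1)$ for $\|x\|<\delta$. If $x$, $y$ and $x+y$ all have norm below $\delta$, additivity gives
$$\psi(g_1+x+y)+\psi(g_2)=\psi(g_1+x)+\psi(g_2+y),$$
$$\psi(g_1+y)+\psi(g_2)=\psi(g_1)+\psi(g_2+y).$$
Subtracting yields $\Delta(x+y)=\Delta(x)+\Delta(y)$.

For $x\in F$, the value $Ux=n\Delta(x/n)$ is therefore the same for all integers $n>\|x\|/\delta$. The map $U$ is additive and weakly continuous at zero, hence linear. Homogeneity of $\psi$ gives $Ug_1=\psi(g_1)$. So $U=\psi$ on $O=\{f:\|f-g_1\|<\delta\}$, and Step 1 supplies the sequences claimed in the lemma.

*Step 5: the identities (4).* By (5), for $f\in O$,
$$\langle\mu'a_j'Uf\rangle'\,\langle a_jf\rangle=\langle a_j'Uf\rangle'\,\langle\mu a_jf\rangle.\tag{7}$$
Both sides are quadratic forms in $f$, so (7) holds on all of $F$.

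The functionals $f\mapsto\langle a_jf\rangle$ and $f\mapsto\langle\mu a_jf\rangle$ are linearly independent, because $F$ is dense, $a_j>0$ and $\mu$ is not constant. On the kernel of the first, the right side of (7) vanishes, while its second factor does not vanish identically. A product of two nonzero linear functionals cannot vanish identically. So $\langle a_j'Uf\rangle'$ vanishes on that kernel, and equals $c_j\langle a_jf\rangle$ for some $c_j$. Taking $f=g_1$ shows $c_j>0$.

Substitute this into (7) and cancel the nonzero functional $\langle a_jf\rangle$. Since $\mu f\in F$,
$$\langle a_j'\mu'Uf\rangle'=c_j\langle a_j\mu f\rangle=\langle a_j'U(\mu f)\rangle'.$$
Passing to the ball and using the density of $A'$ gives $\mu'Uf=U(\mu f)$.

Finally, these identities give $\langle\mu'a_j'Uf_z\rangle'=h_{jz}\langle a_j'Uf_z\rangle'$, where $h_{jz}=h'(a_j',f_z')$. By Lemma 2(b), $Uf_z=d_zf_z'$ for some $d_z$. The first identity in (4) shows $d_z>0$. ∎

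To finish the proof of Proposition 1, apply (4) with $f=\mu^kf_z$. For every $k\ge0$,
$$d_z\langle\mu'^ka_j'f_z'\rangle'=\langle a_j'U(\mu^kf_z)\rangle'=c_j\langle\mu^ka_jf_z\rangle.$$
Dividing by the case $k=0$ shows that $E[T^k\mid D=1,J=j,Z=z]$ agrees in the two models. A distribution on $[0,1]$ is determined by its moments. ∎

### A.3 Proof of Proposition 2

I use a standard fact from linear algebra.

**Lemma 4.** Let $P,Q$ be linear maps between the same two vector spaces, with $P$ of rank at least two. If $Px$ and $Qx$ are linearly dependent for all $x$, then $Q$ is a multiple of $P$. When the domain is normed, dependence on a nonempty open set suffices.

*Proof.* Dependence means that all $2\times2$ minors of $(Px,Qx)$ vanish. These are quadratic forms in $x$, which proves the last sentence. For $Px\ne0$, write $Qx=\kappa(x)Px$. If $Px$ and $Py$ are independent, then $\kappa(x)=\kappa(x+y)=\kappa(y)$. If they are proportional and nonzero, compare both with a third image independent of them. So $\kappa$ is constant off $\ker P$, and the complement of $\ker P$ spans the domain. ∎

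Now suppose the two models satisfy Assumption 3 and also have equal search rates. If either has two non-proportional stop profiles, take it to be the first model. By (1),
$$\frac{\langle\sigma_j'f_z'\rangle'}{\langle a_j'f_z'\rangle'}\cdot\frac{\langle a_jf_z\rangle}{\langle\sigma_jf_z\rangle}=\frac{\lambda_z'}{\lambda_z}.\tag{8}$$
For $f\in O$, take limits along the sequence in Lemma 3. By (4), the left side tends to
$$\frac{\langle\sigma_j'Uf\rangle'}{c_j\langle\sigma_jf\rangle},$$
which therefore does not depend on $j$.

If two stop profiles are non-proportional, then $Pf=(\langle\sigma_jf\rangle)_j$ has rank at least two, since $F$ is dense. Lemma 4 then applies with $Qf=(\langle\sigma_j'Uf\rangle'/c_j)_j$. Otherwise, Assumption 3 makes $\lambda_z'/\lambda_z$ constant, and the limit equals that constant on $O$. In both cases, by linearity, there is $\kappa>0$ such that
$$\langle\sigma_j'Uf\rangle'=\kappa c_j\langle\sigma_jf\rangle\ \text{ for all }f\in F,\qquad \lambda_z'=\kappa\lambda_z.\tag{9}$$
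The second identity follows from the first by setting $f=f_z$ and using (4) and (8).

Setting $f=\mu^kf_z$ in (9) shows that the moments of $T$ among all stops in a cell agree in the two models. Together with Proposition 1 and the search rate, this determines the distribution of $(T,D)$. ∎

### A.4 Proof of Proposition 3

By Assumption 1, $m_{jz}(0)+m_{jz}(1)=M_0$ and $m_{jz}(1)=M_1$, where
$$M_k=\lambda_{0z}\frac{\langle\mu^k\pi_{0j}\sigma_{1j}f_{1z}\rangle}{\langle\sigma_{1j}f_{1z}\rangle}.$$
It suffices to identify $M_0$ and $M_1$.

*Under Assumption 4A.* A rich family cannot consist of multiples of one function, so both models have non-proportional stop profiles. Apply Lemma 3 and (9) to each race. This gives maps $U_0,U_1$ on the common space $F$ with
$$\langle\sigma_j'U_rf\rangle'=\kappa_rc_{rj}\langle\sigma_jf\rangle,\qquad r=0,1.\tag{10}$$

For $b\in L^1(\nu')$, let $Pb$ and $Qb$ be the functionals $f\mapsto\langle bU_0f\rangle'$ and $f\mapsto\langle bU_1f\rangle'$ on $F$. By (10), they are dependent when $b=\sigma_j'$. For fixed $f,g\in F$, the minor
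$$Pb(f)\,Qb(g)-Pb(g)\,Qb(f)$$
is an $L^1$-continuous quadratic form in $b$. It vanishes at every $\sigma_j'$, so it vanishes on the ball in which these are rich. It then vanishes on that profile space, and by density on $L^1(\nu')$.

By (10), $P$ has rank at least two. Lemma 4 gives $U_1=\gamma U_0$ for some $\gamma$, and (10) shows $\gamma>0$. Consequently $f_{1z}'$ is a positive multiple of $U_0f_{1z}$. Using (4) and (9) for White motorists,
$$M_k'=\lambda_{0z}'\frac{\langle\mu'^ka_{0j}'U_0f_{1z}\rangle'}{\langle\sigma_j'U_0f_{1z}\rangle'}=\kappa_0\lambda_{0z}\frac{c_{0j}\langle\mu^ka_{0j}f_{1z}\rangle}{\kappa_0c_{0j}\langle\sigma_jf_{1z}\rangle}=M_k.$$

*Under Assumption 4B.* Here $\lambda_{0z}\pi_{0j}(v)=q_{0jz}(\mu(v))$, so
$$M_k=E[T^kq_{0jz}(T)\mid R=1,J=j,Z=z].$$
Proposition 2 identifies the distribution of $T$ in the minority cell. It also identifies $q_{0jz}$ almost everywhere under the distribution of $T$ in the White cell. By positivity, both distributions have the same null sets as the image of $\nu$ under $\mu$. So $M_k$ is identified.

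*The joint distribution.* Suppose $D(1)\ge D(0)$, and condition on a minority cell. Motorists with $D(0)=D(1)=1$ and $Y(1)=y$ have mass $m_{jz}(y)$. Those with $D(0)<D(1)$ and $Y(1)=y$ have mass $\Pr(D=1,Y=y)-m_{jz}(y)$, which gives (2). The remaining motorists have $D(0)=D(1)=0$ and total mass $1-s_{1jz}$. Those among them with $Y(1)=1$ have mass $E[T(1-D)]$, which Proposition 2 identifies. ∎

### A.5 Proof of Proposition 4

Describe a member of $\mathcal M$ by its functions, its numbers $\lambda_{rz}$, and its five centers. Such a description admits a coupling with $D(1)\ge D(0)$ exactly when $\lambda_{0z}\pi_{0j}\le\lambda_{1z}\pi_{1j}$ for all $j,z$.

Give each function the uniform topology. By the Arzelà–Ascoli theorem, the descriptions lie in a countable product of compact metric spaces. Every defining condition is closed, including (3) for each fixed $n$ and $g$. The set of descriptions is therefore sequentially compact.

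Every member satisfies Assumptions 1–3 and 4A, with the Lipschitz functions as profile space. Richness follows from (3), and a nonconstant continuous function on the cube is not almost surely confined to two values. Each rate in (1) is continuous in the description, as is
$$\theta_{jz}=1-\frac{\lambda_{0z}\langle a_{0j}f_{1z}\rangle}{\lambda_{1z}\langle a_{1j}f_{1z}\rangle}.$$

Suppose the proposition fails. Then for each $n$ there are two members whose rates agree to within $1/n$ on the first $n$ officers and contexts, but whose values of $\theta_{jz}$ differ by at least $\varepsilon$. Pass to a subsequence along which both converge. The limits have equal rates in every cell and different values of $\theta_{jz}$, contradicting Proposition 3. ∎
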